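# A Lévy-Type Theorem for Fractional Rough Paths with 1/4 < H < 1/2, and the Likelihood of Partially Observed Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a fractional Brownian motion with Hurst parameter $1/4<H<1/2$. We first consider any adapted process that starts at zero and is controlled by $B$ to second order, with a deterministic first coefficient at time zero. Its law is absolutely continuous with respect to that of a fractional Brownian motion, possibly of lower dimension, if and only if its quadratic bracket is the identity and a cubic bracket vanishes. No moment bounds, Markov structure or Malliavin differentiability are needed. We then consider rough differential equations driven by $B$ of which only a function of the state is observed. We assume analytic vector fields and observation map with the usual bounds, a drift in the range of the noise, and a uniform rank condition. Two such models have equivalent observation laws if an explicit list of iterated brackets agrees at the initial points, and mutually singular laws otherwise.

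## 1. Introduction

The theory of rough paths [18, 9] gives a pathwise meaning to the equation
$$dY_t=a(Y_t)\,dt+b(Y_t)\,dB_t$$
when $B$ is a fractional Brownian motion (fBm) with Hurst parameter $H>1/4$ [5]. Its solutions, and smooth functions of them, are controlled paths in the sense of Gubinelli [12]. Adapted controlled paths play the part that Itô processes play in the Brownian theory.

Inference for such equations is surveyed in [1]. Papavasiliou and Taylor [21] computed the likelihood of grid observations for a piecewise linear driver and proposed it as an approximation for the rough model; see also [20]. Two features of their construction motivate this paper. When there are more noises than observed coordinates, the likelihood is an integral over the noise that the data leave undetermined. As the grid is refined, the log-likelihood splits into terms of different orders, so that some parameters are determined exactly while others keep a finite likelihood ratio. This raises a question about the exact model: once everything unobserved has been integrated out, which parameters are of which kind?

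For Brownian motion, the basic tool is the combination of the theorems of Lévy and Girsanov. An Itô process with unit quadratic variation and square integrable drift has a density with respect to Wiener measure, whatever hidden variables its coefficients depend on. For fBm, the Girsanov theorem and related criteria [6, 13] cover additive drifts. The Lévy characterisations of [15, 19] identify fBm exactly, through a martingale property of a fractional transform. Cheridito [4] and van Zanten [24] decide when a sum of independent fBms is equivalent to a single one, and [3] treats mixed Gaussian processes by filtering. Leahy and Nilssen [16] recover the quadratic bracket of a controlled path from its scaled quadratic variation. None of these results decides whether $\int V\,dB$ has a density with respect to fBm when $V$ is a rough adapted matrix with orthonormal rows.

We settle this for $1/4<H<1/2$ and controlled $V$ with deterministic $V_0$ (Theorem 5.1). We then classify partially observed analytic equations up to equivalence, under a drift condition and a rank condition (Theorem 7.1). The main new step is a filtering estimate, Proposition 4.1. Other values of $H$ and rates of estimation are not treated.

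Several ideas are borrowed. The use of innovations comes from [10] and, in the fractional Gaussian setting, from [3]. The treatment of weighted sums follows Liu and Tindel [17]. The separation of relevant from redundant noise is that of Elworthy, Le Jan and Li [7]. The comparison of analytic systems through iterated derivatives of the output comes from realisation theory [23].

## 2. Setting and Main Ideas

We work on $[0,1]$, with $1/4<H<1/2$ and $\gamma=\frac12-H$. We write $x_{s,t}=x_t-x_s$, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm and $^*$ for transposition. The dyadic grid is $\mathcal D(n)=\{t_i=i\delta\}$, where $\delta=1/N=2^{-n}$. We fix $\alpha<H$ so close to $H$ that $\lambda=\min(3\alpha,1)$ and $\eta=2\alpha-H$ satisfy
$$\eta>\tfrac14,\qquad \lambda>1-\gamma,\qquad \lambda+2\alpha>4H.\tag{2.1}$$

Let $\beta$ be a two-sided Brownian motion in $\mathbb R^m$. Let $(\mathcal F_t)$ be any filtration satisfying the usual conditions for which $\beta$ is a Brownian motion and the past of $\beta$ is $\mathcal F_0$-measurable. The standard fBm is $B=R+q$, where
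$$R_t=c_H\int_0^t(t-r)^{-\gamma}d\beta_r,\qquad q_t=c_H\int_{-\infty}^0\big((t-r)^{-\gamma}-(-r)^{-\gamma}\big)d\beta_r .$$
The law of $d$-dimensional fBm is denoted by $\mathbb F_d$. For an absolutely continuous path starting at zero, put $[q]=\operatorname{ess\,sup}_{t\le1} t^{1-\alpha}|\dot q_t|$. This is almost surely finite for the $q$ above. With a suitable constant $c_H'$, the fractional integral
$$(\mathcal Jx)_t=c_H'\int_0^t(t-r)^{\gamma-1}x_r\,dr$$
satisfies $\mathcal JR=\beta$. It is injective on every interval $[0,t]$.

We write $\mathbf S(x)=(x,x^{(2)},x^{(3)})$ for the limit, when it exists, of the lifts of the dyadic piecewise linear interpolations of $x$. The limit is taken in $p$-variation, with $1/\alpha<p<4$. We use the following facts from [5] and [9, Chapters 9, 10 and 15].

* The lift $\mathbf B=\mathbf S(B)$ exists almost surely, and in $L^2$ at fixed times. It is a geometric rough path, Hölder of every order below $H$.
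* If $\mathbf S(x)$ exists and $k$ is absolutely continuous, then $\mathbf S(x+k)$ exists, and its cross terms are Stieltjes integrals. In particular $\|R^{(2)}_{s,t}\|_2\le C|t-s|^{2H}$, and the $\alpha$-Hölder norm of $\mathbf S(R+q)$ is bounded in terms of $[q]$ and that of $\mathbf S(R)$.
* For $C_b^\infty$ vector fields, solutions and their lifts are continuous in the driver. They satisfy Euler expansions of every order, with constants bounded in terms of the Hölder norm of the driver, uniformly in the initial point.

Let $X=R+q$ with $[q]<\infty$, for instance $X=B$. A process $W$ in $\mathbb R^d$ is *controlled* by $X$, with coefficients $V=(V^a_j)$ and $A=(A^a_{ij})$, if almost surely, for $s<t$,
$$\begin{aligned}W_{s,t}&=V_sX_{s,t}+A_sX^{(2)}_{s,t}+O(|t-s|^\lambda),\\ (V^a_j)_{s,t}&=\sum_i(A^a_{ij})_sX^i_{s,t}+O(|t-s|^{2\alpha}),\qquad A_{s,t}=O(|t-s|^\alpha).\end{aligned}\tag{2.2}$$
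Here $X^{(2),ij}_{s,t}=\int_s^tX^i_{s,r}dX^j_r$, and the implied constants are finite random variables. The *quadratic* and *cubic brackets* of $W$ are the processes
$$\Gamma=VV^*,\qquad \Theta^{abc}=\sum_{i,j}A^a_{ij}V^b_jV^c_i .$$
Viewing each $A^a$ as an $m\times m$ matrix, the conditions $\Gamma=\mathrm{Id}$ and $\Theta=0$ read
$$V_tV_t^*=\mathrm{Id},\qquad V_tA^a_tV_t^*=0\quad(a=1,\dots,d).\tag{2.3}$$

In the first part of the paper, we show that (2.3) is necessary and sufficient for $\mathrm{Law}(W)\ll\mathbb F_d$, when $(W,V,A)$ is adapted, $W_0=0$ and $V_0$ is deterministic. Necessity comes from section 3, where both brackets are recovered from one path.

The idea for sufficiency is the following. After applying $\mathcal J$, the process becomes a Brownian motion plus a formal drift whose component at time scale $\rho$ has size $\rho^{H-1/2}$. This is too large for Girsanov's theorem. However, (2.3) says that each term of this drift contains a noise direction in the kernel of $V$. Conditioning on the observation should then gain a factor close to $\rho^H$, and the sum of $\rho^{2H-1/2}$ over dyadic scales converges because $H>1/4$. The difficulty is that the fine structure of the observation might reveal the hidden noise. In section 4, we bound what it reveals by the conditioned drift on shorter intervals, which gives a closed inequality. In section 5, we deduce absolute continuity, and equivalence when the coefficients come from an equation with bounded vector fields. Section 6 contains two examples.

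In the second part, section 7, we observe a function $\varphi(Y)$ of a solution. The brackets of $\varphi(Y)$ are again functions of $Y$, so their own brackets are observable, and so on. Under the assumptions stated there, we show that this procedure yields everything that one path determines exactly.

## 3. Observable Brackets

Nothing in this section requires adaptedness. We say that a random variable is *attached* to an interval if it is a function of the increments of $B$ in that interval. If the $\zeta_i$ are centred and attached to $[i\rho,(i+\ell)\rho]$, then
$$\Big\|\sum_i\zeta_i\Big\|_2^2\le C_\ell\sum_i\|\zeta_i\|_2^2.\tag{3.1}$$
Indeed, let $f$ be a step function supported in one such interval. Hölder's inequality and the Sobolev embedding $\dot H^\gamma\subset L^{1/H}$ give $\|f\|_{L^1}\le C\rho^{1-H}\|\int f\,dB^1\|_2$. Off the diagonal, the covariance kernel of $dB^1$ is $H(2H-1)|u-v|^{2H-2}$. Hence linear functionals attached to the $i$th and $j$th intervals have correlation at most $C(1+|i-j|)^{2H-2}$, which is summable. By Gebelein's inequality [2, Chapter 10], the maximal correlation between functionals of two jointly Gaussian spaces equals that between linear ones. This gives (3.1).

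For a dyadic interval $J$, we denote its left and right halves by $J^-$ and $J^+$, and the increment of a path $x$ over $J$ by $x_J$.

**Lemma 3.1.** *For each $n$, let $\zeta_i$, $0\le i<N$, be centred, attached to $[t_i,t_{i+\ell}]$, uniformly bounded in $L^2$, and in the sum of the Wiener chaoses of order at most four. Let $g$ be an almost surely $\alpha$-Hölder process and let $\varepsilon>0$. Then, almost surely:*

*(a) $\sum_i g_{t_i}\zeta_i=O(N^{1-\alpha+\varepsilon})$.*

*(b) If the $\zeta_i$ are orthogonal to the first chaos, and $g_{s,t}=g_s'B_{s,t}+O(|t-s|^{2\alpha})$ with $g'$ $\alpha$-Hölder, then $\sum_i g_{t_i}\zeta_i=O(N^{1/2+\varepsilon})$.*

*Proof.* For a dyadic interval $J=[s,t)$, put $S_J=\sum_{t_i\in J}\zeta_i$ and $T_J=\sum_{t_i\in J}B_{s,t_i}\zeta_i$. All sums over intervals below run over dyadic intervals longer than $\delta$. By (3.1), $\|S_J\|_2\le C(N|J|)^{1/2}$. We have
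$$\sum_ig_{t_i}\zeta_i=g_0S_{[0,1)}+\sum_Jg_{J^-}S_{J^+},\qquad \mathbb E\sum_J|J|^\alpha|S_{J^+}|\le CN^{1-\alpha},$$
so (a) follows from the Borel–Cantelli lemma.

For (b), write $T_J=\sum_{I\subset J}B_{I^-}S_{I^+}$. The summands are now centred. Applying (3.1) to each generation of intervals, and using the equivalence of moments on a fixed chaos, we get $\|T_J\|_2\le C|J|^H(N|J|)^{1/2}$. Telescoping $g_sS_J+g_s'T_J$ over the generations gives
$$\sum_ig_{t_i}\zeta_i=g_0S_{[0,1)}+g_0'T_{[0,1)}+\sum_{J=[s,t)}\Big((g_{J^-}-g_s'B_{J^-})S_{J^+}+g'_{J^-}T_{J^+}\Big).$$
Since $2\alpha>1/2$, the sum $\sum_J(|J|^{2\alpha}|S_{J^+}|+|J|^\alpha|T_{J^+}|)$ has expectation at most $CN^{1/2}$. We conclude as before. ∎

Now let $W$ be controlled by $B$. By Lemma 3.1(a), almost surely, for every dyadic $t$,
$$\delta^{1-2H}\sum_{t_i<t}W_{t_i,t_{i+1}}\otimes W_{t_i,t_{i+1}}\longrightarrow\int_0^t\Gamma_r\,dr.\tag{3.2}$$
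This only uses the first order expansion of $W$, so it also applies to the pair $(\Gamma,W)$. The quadratic bracket of $\Gamma^{ab}$ with $W^c$ is $\Theta^{abc}+\Theta^{bac}$. It remains to recover the part of $\Theta$ that is antisymmetric in the first two indices.

For an integer $\ell\geq2$, take
$$f_1=1_{[-1,1]},\qquad f_2=1_{[0,1]}-1_{[-1,0]},\qquad f_3=1_{[-\ell,\ell]}-c_\ell f_1,$$
with $c_\ell$ chosen so that the three variables $\int f_j\,dB^1$ are uncorrelated. By parity, this is a single condition, and $c_\ell=O(\ell^{2H-1})$. Put $W_i(f)=\int f((r-t_{i+\ell})/\delta)\,dW_r$, a finite combination of grid increments, and consider
$$\delta^{1-4H}\sum_{t_{i+2\ell}\le t}W_i(f_1)\otimes W_i(f_2)\otimes W_i(f_3).\tag{3.3}$$

We expand each factor at $t_i$ using (2.2). The product of the three first order terms is a weighted element of the third chaos. By Lemma 3.1(b), these products contribute $O(N^{H-1/2+\varepsilon})$. Terms containing a remainder, or at least two second order factors, contribute $O(\delta^{\lambda+2\alpha-4H})$. In the terms with exactly one second order factor, Lemma 3.1(a) lets us replace the product of the noise variables by its mean.

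To compute the mean, put $k_j(u)=\mathbb E[B^1_u\int f_j\,dB^1]$, an absolutely continuous function. We apply Wick's formula to the piecewise linear approximations and pass to the limit. The pairing of the two first order factors with each other vanishes. So (3.3) converges almost surely to $\int_0^t\Lambda(\Theta_r)\,dr$, where
$$\Lambda(\Theta)^{a_1a_2a_3}=\sum_{\pi\in S_3}\Theta^{a_{\pi(1)}a_{\pi(2)}a_{\pi(3)}}\int f_{\pi(1)}\,k_{\pi(3)}\,dk_{\pi(2)} .$$
Because $\int f_i\,dk_j=0$ for $i\ne j$, adding constants to the $k_j$ changes nothing. We may therefore take
$$k_1(u)=\tfrac12\big(|u+1|^{2H}-|u-1|^{2H}\big),\qquad k_2(u)=|u|^{2H}-\tfrac12\big(|u+1|^{2H}+|u-1|^{2H}\big).$$
Both vanish at infinity and have finite variation on $\mathbb R$. As $\ell\to\infty$, the variation of $k_3$ on $[-1,1]$ tends to zero. Hence
$$\Lambda(\Theta)^{abc}\longrightarrow(\Theta^{cab}-\Theta^{cba})\int_{\mathbb R}k_2\,dk_1 .$$
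Using $|u|^{2H}=c\int_0^\infty(1-\cos ux)x^{-1-2H}dx$, we find that $\int k_2\,dk_1$ is a non-zero multiple of
$$\int_0^\infty(1-\cos x)\sin x\;x^{-1-4H}dx=\frac{1+4H}2\int_0^\infty(1-\cos x)^2x^{-2-4H}dx>0 .$$
A tensor that is antisymmetric in its first two indices and symmetric in its last two is zero. So, for a fixed large $\ell$, the map $\Lambda$ is injective on tensors antisymmetric in the first two indices. This proves the next statement.

**Lemma 3.2.** *There are Borel maps, depending only on $H$ and $d$, which almost surely send any process $W$ controlled by $B$ to its brackets $\Gamma$ and $\Theta$. Their values on $[0,t]$, $t>0$, depend only on the path on $[0,t]$.*

We also need to know that the lift of a rough integral is a function of its path.

**Lemma 3.3.** *Let $dZ=\sigma(Z)d\mathbf B$ and let $\mathbf W$ be the lifted rough integral $\int V(Z)d\mathbf B$, where $\sigma,V\in C_b^\infty$. If $\mathrm{Law}(W)\ll\mathbb F_d$, then $\mathbf W=\mathbf S(W)$ almost surely.*

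*Proof.* Consider the following property of a geometric rough path: for all dyadic $s<t$,
$$\sum_{s\le t_i<t}\operatorname{Anti}\big(w^{(2)}_{t_i,t_{i+1}}\big)\to0,\qquad\sum_{s\le t_i<t}w^{(3)}_{t_i,t_{i+1}}\to0,\tag{3.4}$$
where Anti is the antisymmetric part. A path has at most one lift with this property. Indeed, the difference of the second levels of two such lifts is additive and antisymmetric, so it vanishes by (3.4). The difference of the third levels is then additive, and vanishes too.

The Euler expansion gives, for some $g\in C_b^\infty$,
$$\begin{aligned}W^{(2)}_{s,t}&=V(Z_s)^{\otimes2}B^{(2)}_{s,t}+g(Z_s)B^{(3)}_{s,t}+O(|t-s|^{4\alpha}),\\ W^{(3)}_{s,t}&=V(Z_s)^{\otimes3}B^{(3)}_{s,t}+O(|t-s|^{4\alpha}).\end{aligned}$$
Now $\operatorname{Anti}B^{(2)}$ lies in the second chaos and $B^{(3)}$ is centred. By Lemma 3.1, the sums in (3.4) for $\mathbf W$ are $O(N^{1/2-2H+\varepsilon}+N^{1-4\alpha+\varepsilon})$. So $\mathbf W$ satisfies (3.4). As a special case, so does $\mathbf S(w)$ for $\mathbb F_d$-almost every $w$. By absolute continuity, $\mathbf S(W)$ exists and satisfies (3.4). ∎

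## 4. Filtering out the Hidden Noise

By a *double integral over $[s,t]$* we mean a random matrix of the form
$$I^{ij}=\iint_{s<u<v<t}\Big(f(u,v)\,d\beta^i_u\,d\beta^j_v+f(v,u)\,d\beta^j_u\,d\beta^i_v\Big),$$
with one deterministic scalar kernel $f\in L^2([s,t]^2)$, taken symmetric if $m=1$. The norms $\|I\|_2$ and $\|f\|_{L^2}$ are equivalent. Let $\Pi_u$ be the conditional expectation given the increments of $\beta$ after time $u$. It acts on double integrals by restricting the kernel.

**Assumption 1.** There are a constant $L$ and a stopping time $\tau$ such that the following hold.

(i) The processes $V$ and $A$ are adapted and satisfy (2.3). Moreover, $|A_t|\le L$ and $|V_{s,t}|+|A_{s,t}|\le L|t-s|^\alpha$.

(ii) For each $t$, $I_t$ is a double integral over $[0,t]$, and $\|I_t-\Pi_{t-\rho}I_t\|_2\le L\rho^{H-1/2}$ for $0<\rho\le t$.

(iii) The process $h$ is bounded and progressively measurable, and $\|h_t-1_{\{t<\tau\}}A_tI_t\|_2\le Lt^{\eta-1/2}$.

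We observe $\xi_t=\int_0^tV\,d\beta+\int_0^th\,dr$. For $s\le t$, define
$$\mathcal G^s_t=\mathcal F_s\vee\sigma(\xi_r:r\le t),\qquad\hat h^s_t=\mathbb E[h_t\mid\mathcal G^s_t],\qquad e(s,t)^2=\int_s^t\|\hat h^s_r\|_2^2\,dr .$$
Thus $\mathcal G^s$ describes an observer who knows everything up to time $s$ and sees only $\xi$ afterwards.

**Proposition 4.1.** *Under Assumption 1, $e(s,t)\le C(t-s)^\eta$. The constant depends only on $L,H,\alpha,d$ and $m$, and not on $\sup|h|$.*

We recall some standard filtering facts ([10]; [8, Chapter III, §§4–5]). Since $h$ is bounded, $\xi$ is an $(\mathcal F_t)$-Brownian motion under an equivalent measure $\hat{\mathbb P}$ that agrees with $\mathbb P$ on $\mathcal F_0$. Under $\mathbb P$, the innovation $\nu_t=\xi_{s,t}-\int_s^t\hat h^s_r\,dr$ is a $\mathcal G^s$-Brownian motion. Every square integrable $\mathcal G^s_t$-measurable variable with zero mean given $\mathcal F_s$ is a stochastic integral against $\nu$. Finally,
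$$\text{the relative entropy of $\mathbb P$ with respect to $\hat{\mathbb P}$ on $\mathcal G^0_t$ is }\tfrac12e(0,t)^2.\tag{4.1}$$

Let $\rho_0\le1$ be a length to be chosen later, and put
$$K=\sup_{0<t-s\le\rho_0}\frac{e(s,t)}{(t-s)^\eta},\qquad\kappa=H-\eta .$$
Then $K<\infty$ because $h$ is bounded, and $0<\kappa<1/4<\eta$. The constants below do not depend on $\rho_0$ or on $\sup|h|$. We need two lemmas.

**Lemma 4.2.** *Let $\rho=t-s\le\rho_0$. Let $\phi$ be predictable and $\mathbb R^m$-valued, with $\|\phi_r\|_{4/\kappa}\le\bar\phi(r)$. Then*
$$\Big\|\mathbb E\Big[\int_s^t\phi\cdot d\beta\,\Big|\,\mathcal G^s_t\Big]\Big\|_2\le\Big(\int_s^t\big\|\mathbb E[V_r\phi_r\mid\mathcal G^s_r]\big\|_2^2dr\Big)^{1/2}+C(1+K)\rho^{\eta-\kappa}\|\bar\phi\|_{L^2[s,t]} .$$

*Proof.* Put $M_r=\int_s^r\phi\cdot d\beta$, and let $J$ run over the intervals obtained from $[s,t]$ by repeated halving. Let $\tau'$ be the infimum of the times $r$ such that $|M_{u,r}|>|J|^{-\kappa}\|\bar\phi\|_{L^2(J)}$ for some $J=[u,v]$ containing $r$. By the Burkholder and Markov inequalities,
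$$\mathbb P(\tau'<t)\le C\sum_J|J|^4\le C\rho^4 .$$
Replacing $\phi$ by $\phi1_{[s,\tau']}$ therefore changes it by at most $C\rho\|\bar\phi\|_{L^2}$ in $L^2(dr\otimes\mathbb P)$. So we may assume that, almost surely,
$$\sup|M|\le\rho^{-\kappa}\|\bar\phi\|_{L^2[s,t]},\qquad|M_J|\le|J|^{-\kappa}\|\bar\phi\|_{L^2(J)}\quad\text{for all }J.$$

Write $\hat M=\mathbb E[M_t\mid\mathcal G^s_t]=\int_s^t\psi\cdot d\nu$, where $\psi$ is $\mathcal G^s$-predictable. Its norm $\|\psi\|$ in $L^2(dr\otimes\mathbb P)$ equals $\|\hat M\|_2$. Since $d\nu=Vd\beta+(h-\hat h^s)dr$,
$$\|\psi\|^2=\mathbb E[M_t\hat M]=\mathbb E\int_s^t\psi_r\cdot V_r\phi_r\,dr-\mathbb E\int_s^tM_r\,\psi_r\cdot\hat h^s_r\,dr+\mathbb E\int_s^tM_r\,\psi_r\cdot h_r\,dr .$$
The first term is at most $\|\psi\|$ times the first term in the statement. The second is at most $K\rho^{\eta-\kappa}\|\bar\phi\|_{L^2}\|\psi\|$ in absolute value.

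For the third, we use $M_r=\sum_JM_{J^-}1_{J^+}(r)$, valid for almost every $r$. The partial sums over generations are values of $M$, so they are bounded. If $r\in J^+=[u,v]$, then $M_{J^-}\psi_r$ is $\mathcal G^u_r$-measurable, so in that summand we may replace $h_r$ by $\hat h^u_r$. The generation with $|J^\pm|=2^{-k}\rho$ then contributes at most
$$\sum_J|J^-|^{-\kappa}\|\bar\phi\|_{L^2(J^-)}\,\|\psi1_{J^+}\|\,K|J^+|^\eta\le K(2^{-k}\rho)^{\eta-\kappa}\|\bar\phi\|_{L^2}\|\psi\| .$$
We sum over $k$ and divide by $\|\psi\|$. ∎

**Lemma 4.3.** *If $I$ is a double integral over $[s,t]$ and $\rho=t-s\le\rho_0$, then*
$$\big\|\mathbb E[A_sI\mid\mathcal G^s_t]\big\|_2\le C(1+K)\rho^{\eta-\kappa}\|I\|_2 .$$

*Proof.* The $a$th component of $A_sI$ is $\int_s^t\phi_v\cdot d\beta_v$, where
$$\phi_v=\int_s^vF(u,v)\,d\beta_u,\qquad F(u,v)=f(u,v)(A^a_s)^*+f(v,u)A^a_s .$$
We apply Lemma 4.2 with $\bar\phi(v)^2=C\int_s^v(f(u,v)^2+f(v,u)^2)\,du$. It remains to prove that
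$$\|\mathbb E[V_v\phi_v\mid\mathcal G^s_v]\|_2\le C(1+K)\rho^{\eta-\kappa}\bar\phi(v).$$
Replacing $V_v$ by $V_s$ costs $C\rho^\alpha\bar\phi(v)$. Next, we apply Lemma 4.2 on $[s,v]$ to each component of $V_s\phi_v=\int_s^vV_sF(u,v)\,d\beta_u$. Its first term involves $V_sF(u,v)V_u^*$. By (2.3), this equals $V_sF(u,v)(V_u-V_s)^*$, so that term is also at most $C\rho^\alpha\bar\phi(v)$. As $\alpha>\eta-\kappa$, the bound follows. ∎

*Proof of Proposition 4.1.* Let $\rho=t-s\le\rho_0$ and $\rho_k=2^{-k}\rho$. For $r\in(s,t]$, let $k_0$ be the first index with $\rho_{k_0}\le r-s$. In $L^2$,
$$I_r=(I_r-\Pi_{r-\rho_{k_0}}I_r)+\sum_{k\ge k_0}I_{r,k},\qquad I_{r,k}=(\Pi_{r-\rho_k}-\Pi_{r-\rho_{k+1}})I_r .$$
The first term has norm at most $C(r-s)^{H-1/2}$. Each $I_{r,k}$ is a double integral over $[r-\rho_k,r]$ with norm at most $C\rho_k^{H-1/2}$.

In the $k$th term, we replace $1_{\{r<\tau\}}A_r$ by its value at time $r-\rho_k$. The two differ by at most $L\rho_k^\alpha+L1_{\{r-\rho_k<\tau\le r\}}$. Since $\mathcal G^s_r\subset\mathcal G^{r-\rho_k}_r$, Lemma 4.3 and Hölder's inequality give
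$$\|\hat h^s_r\|_2\le C(r-s)^{\eta-1/2}+C(1+K)\sum_{k\geq0}\rho_k^{2\eta-1/2}+C\sum_{k\geq0}\rho_k^{H-1/2}\,\mathbb P(r-\rho_k<\tau\le r)^{1/2-\kappa}.$$
The first series converges because $\eta>1/4$. For the second, note that $\int\mathbb P(r-\rho_k<\tau\le r)\,dr\le\rho_k$. By Hölder's inequality, its $k$th term has $L^2(dr)$ norm at most $\rho_k^{H-\kappa}=\rho_k^\eta$. Hence
$$e(s,t)\le C\rho^\eta+C(1+K)\rho^{2\eta},\qquad\text{so}\qquad K\le C+C(1+K)\rho_0^\eta .$$
We choose $\rho_0$ with $C\rho_0^\eta\le1/2$. Since $K$ is finite, $K\le2C+1$. Longer intervals are covered by $e(s,t)^2\le e(s,u)^2+e(u,t)^2$, which follows from Jensen's inequality. ∎

## 5. Existence of the Likelihood

### 5.1. Case I: Adapted Coefficients

**Theorem 5.1.** *Let $1/4<H<1/2$. Let $W$ be controlled by $B$, with $(W,V,A)$ adapted, $W_0=0$ and $V_0$ deterministic. Let $\mathcal E$ be the event that (2.3) holds for all $t\in[0,1]$. Then*
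$$\mathbb P(\{W\in\cdot\}\cap\mathcal E)\ll\mathbb F_d,\qquad\mathbb P(\{W\in\cdot\}\cap\mathcal E^c)\perp\mathbb F_d .$$
*In particular, $\mathrm{Law}(W)\ll\mathbb F_d$ if and only if $\mathbb P(\mathcal E)=1$. In that case, the total variation distance between the two laws on $[0,\varepsilon]$ tends to zero with $\varepsilon$.*

We prove a quantitative statement for a slightly more general driver. Let $X=R+q$, where $q$ is any $\mathcal F_0$-measurable path with $[q]<\infty$. Let $(W,V,A)$ be adapted and controlled by $X$, with $W_0=0$ and $V_0V_0^*=\mathrm{Id}$.

Let $\mathcal N_t$ be the sum of $[q]$, $|A_0|$ and the following constants over $[0,t]$: the $\alpha$-Hölder constants of $R$ and $V$, the $2\alpha$-Hölder constant of $R^{(2)}$, and the best constants in (2.2). Put
$$\tau=\tau_L=\inf\{t\le1:\ \mathcal N_t>L\text{ or (2.3) fails at }t\},\qquad\inf\emptyset=\infty .$$

**Lemma 5.2.** *There is a continuous process $\bar\xi$, equal to $\mathcal J(W-V_0q)$ up to time $\tau_L$, with the following property. For every $\varepsilon\le1$, the law of $(q,\bar\xi|_{[0,\varepsilon]})$ has relative entropy at most $C_L\varepsilon^{2\eta}$ with respect to the product of $\mathrm{Law}(q)$ and Wiener measure.*

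*Proof.* Write $\xi=\mathcal J(W-V_0q)$ and fix $\delta>0$. For $t\ge2\delta$, put $s=t-\delta$ and
$$h^\delta_t=\delta^{-1}(\xi_{s,t}-V_s\beta_{s,t})1_{\{t<\tau\}} .$$
For $t<2\delta$, put $h^\delta_t=0$ and $I_t=0$. We will verify Assumption 1 uniformly in $\delta$.

*Step 1: the kernel.* For any continuous $x$ with $x_0=0$,
$$\delta^{-1}(\mathcal Jx)_{s,t}=\int_{[0,t]}(x_r-x_s)\,n_t(dr).\tag{5.1}$$
Here $n_t$ is the signed measure with density $c_H'\delta^{-1}\big((t-r)^{\gamma-1}-(s-r)^{\gamma-1}1_{\{r<s\}}\big)$ and an atom of mass $-c_H'(t^\gamma-s^\gamma)/(\gamma\delta)$ at zero. Put $\Delta(r)=|r-s|+\delta$. Direct integration gives $|n_t|(\Delta\ge\rho)\le C\rho^{\gamma-1}$ for all $\rho>0$. Summing over dyadic scales, we get
$$\int_{\Delta\le\rho}\Delta^z\,d|n_t|\le C\rho^{z+\gamma-1}\ \ (z>1-\gamma),\qquad\int_{\Delta>\rho}\Delta^z\,d|n_t|\le C\rho^{z+\gamma-1}\ \ (z<1-\gamma).\tag{5.2}$$

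*Step 2: the expansion.* On $\{t<\tau\}$, $h^\delta_t$ is given by (5.1) with $x=W-V_0q-V_sR$. For this path,
$$x_r-x_s=W_{s,r}-V_sX_{s,r}+(V_s-V_0)q_{s,r}.\tag{5.3}$$
For $r<s$, we define $X^{(2)}_{s,r}=X_{r,s}^{\otimes2}-X^{(2)}_{r,s}$, and likewise for $R$. Then (2.2) gives $W_{s,r}-V_sX_{s,r}=A_tX^{(2)}_{s,r}+O(\Delta^\lambda)$ on both sides of $s$.

Since $s\ge t/2$, the variation of $q$ between $r$ and $s$ is $O(\Delta t^{\alpha-1})$. So both $X^{(2)}_{s,r}-R^{(2)}_{s,r}$ and the last term of (5.3) are $O(\Delta t^{2\alpha-1})$. Altogether,
$$x_r-x_s=A_tR^{(2)}_{s,r}+O(\Delta^\lambda t^{2\alpha-\lambda}),$$
with a deterministic constant depending on $L$. As $2\alpha+\gamma-1=\eta-\frac12$, (2.1) and (5.2) yield
$$h^\delta_t=1_{\{t<\tau\}}A_t\tilde I_t+O(t^{\eta-1/2}),\qquad\tilde I_t=\int R^{(2)}_{s,r}\,n_t(dr).$$

*Step 3: the mean.* We have $\mathbb ER^{(2)}_{s,r}=(y_r-y_s)\mathrm{Id}$, where $y_r=\frac12\mathbb E(R^1_r)^2-\mathbb E[R^1_sR^1_r]$. The second term of $y$ contributes $-\mathbb E[R^1_s\beta^1_{s,t}]=0$ to $(\mathcal Jy)_{s,t}$. The first is a multiple of $r^{2H}$. By (5.1), $\mathbb E\tilde I_t=O(t^{H-1/2})$, which is absorbed in the error above. We put $I_t=\tilde I_t-\mathbb E\tilde I_t$. This is a double integral over $[0,t]$, being an $L^2$ limit of linear combinations of centred products $R_u\otimes R_v$.

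*Step 4: dependence on the past.* By (5.2) with $z=2H$, the region $\Delta>\rho/2$ contributes at most $C\rho^{H-1/2}$ to $\|I_t-\Pi_{t-\rho}I_t\|_2$.

In the remaining region, $r$ and $s$ lie in $[t-\rho/2,t]$. On that interval, $R^-_u=c_H\int_0^{t-\rho}(u-v)^{-\gamma}d\beta_v$ is smooth, with $\|\dot R^-_u\|_4\le C\rho^{H-1}$. The second level of $R-R^-$ is fixed by $\Pi_{t-\rho}$. It differs from $R^{(2)}_{s,r}$ by Stieltjes integrals of $L^2$ norm at most $C\Delta^{1+H}\rho^{H-1}$. By (5.2) with $z=1+H$, this region also contributes at most $C\rho^{H-1/2}$.

*Step 5: the limit.* For fixed $\delta$, $h^\delta_t$ is bounded in $L^4$. We may therefore truncate it to a bounded process $\bar h^\delta$ with $\sup_t\|\bar h^\delta_t-h^\delta_t\|_2\le\delta$. Assumption 1 now holds for $V_{\cdot\wedge\tau}$, $A_{\cdot\wedge\tau}1_{\{\tau>0\}}$, $I$ and $\bar h^\delta$, with a constant independent of $\delta$. By Proposition 4.1 and (4.1), the required entropy bound holds for
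$$\xi^\delta_t=\int_0^tV_{r\wedge\tau}\,d\beta_r+\int_0^t\bar h^\delta_r\,dr .$$

As $\delta\to0$, $\delta^{-1}\int_{2\delta}^t\xi_{r-\delta,r}\,dr\to\xi_t$ uniformly. Also, $\delta^{-1}\int_{2\delta}^tV_{r-\delta}\beta_{r-\delta,r}\,dr\to\int_0^tV\,d\beta$ uniformly in probability, because the forward integral of a continuous adapted process is its Itô integral [22]. Hence $\xi^\delta$ converges uniformly in probability to
$$\bar\xi_t=\xi_{t\wedge\tau}+V_{t\wedge\tau}\,\beta_{t\wedge\tau,t}.$$
The bound passes to the limit by lower semicontinuity of relative entropy. ∎

*Proof of Theorem 5.1.* The maps of Lemma 3.2 return $(\mathrm{Id},0)$ for $\mathbb F_d$-almost every path. On $\mathcal E^c$, they almost surely return something else for $W$. This proves the singularity.

If $V_0V_0^*\ne\mathrm{Id}$, then $\mathcal E$ is empty. Otherwise, under the product measure of Lemma 5.2, the path $\mathcal J^{-1}\bar\xi+V_0q$ has law $\mathbb F_d$. This is where we use that $V_0$ is deterministic. Thus $\mathbb P(W\in F,\ \tau_L=\infty)=0$ for every $\mathbb F_d$-null set $F$. Up to a null set, the events $\{\tau_L=\infty\}$ increase to $\mathcal E$, which gives absolute continuity.

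Finally, Pinsker's inequality bounds the total variation distance on $[0,\varepsilon]$ by
$$\mathbb P(\tau_L<\infty)+C_L\varepsilon^\eta.\tag{5.4}$$
If $\mathbb P(\mathcal E)=1$, we let $\varepsilon\to0$ and then $L\to\infty$. ∎

### 5.2. Case II: Coefficients Given by an Equation

The density in Theorem 5.1 may vanish on a set of positive measure. To compare two models, we need to exclude this.

**Theorem 5.3.** *Let $1/4<H<1/2$, $dZ=\sigma(Z)d\mathbf B$ and $W=\int_0^\cdot V(Z)d\mathbf B$, with $\sigma,V\in C_b^\infty$. Suppose that $Z_0$ is a deterministic point of a closed set $\mathcal M$ that is invariant for the equation with smooth drivers. Suppose also that $V$ and $A^a_{ij}=\sigma_iV^a_j$ satisfy (2.3) on $\mathcal M$. Then $\mathrm{Law}(W)$ is equivalent to $\mathbb F_d$.*

*Proof.* For $z\in\mathcal M$ and deterministic $q$ with $[q]<\infty$, let $\mathsf P_{z,q}$ be the law of $W$ when $Z_0=z$ and the driver is $\mathbf S(R+q)$. Let $\mathsf Q_p$ be the law of $\bar R+p$, where $\bar R$ is the $d$-dimensional version of $R$. It is enough to prove that $\mathsf P_{z,q}\sim\mathsf Q_{V(z)q}$, and then integrate over $q$. We use three facts.

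(a) By Lemma 5.2, $\mathsf P_{z,q}\ll\mathsf Q_{V(z)q}$. Moreover, for each $K$ there is $\varepsilon(K)>0$ such that the two laws are within total variation distance $1/2$ on $[0,\varepsilon(K)]$ whenever $[q]\le K$. This follows from (5.4), since the Euler estimates make $\mathcal N_1$ tight uniformly in such $z$ and $q$.

(b) If $q-\tilde q$ has derivative $O(t^{2\alpha-1})$, then $\mathsf P_{z,q}\sim\mathsf P_{z,\tilde q}$. Indeed, $\mathcal J(q-\tilde q)$ has the square integrable derivative $O(t^{\eta-1/2})$, so the Cameron–Martin theorem applies.

(c) We have $\mathbb E[R_{s,s+\cdot}\mid\mathcal F_s]=\mathcal P_sR$, where $\mathcal P_sx$ starts at zero and
$$\frac d{dt}(\mathcal P_sx)_t=-\frac{\sin\pi\gamma}\pi\,t^{-\gamma}\int_0^s\frac{(s-u)^\gamma}{t+s-u}\,dx_u .$$
This is a prediction formula of the type in [11]. By linearity and density, it suffices to check it with $d\beta$ replaced by $1_{[s-l,s]}\,dr$. It then reduces to
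$$\int_0^l\frac{v^\gamma(l-v)^{-\gamma}}{t+v}\,dv=\frac\pi{\sin\pi\gamma}\Big(1-\Big(\frac t{t+l}\Big)^\gamma\Big).$$
Integrating by parts against $x_u-x_s$ shows that, for $0<\vartheta<1-\gamma$,
$$|x_{u,s}|\le|s-u|^\vartheta\ \text{ for all }u\le s\quad\Longrightarrow\quad\Big|\frac d{dt}(\mathcal P_sx)_t\Big|\le Ct^{\vartheta-1}.\tag{5.5}$$

Now fix $z$ and $q$. Put $p=V(z)q$, $\mathsf P=\mathsf P_{z,q}$, $\mathsf Q=\mathsf Q_p$ and $V_s=V(Z_s)$. For dyadic $s\in(0,1)$, define on $[0,1-s]$
$$q^s=q_{s,s+\cdot}+\mathcal P_sR,\qquad p^s(w)=p_{s,s+\cdot}+\mathcal P_s(w-p).$$
Given $\mathcal F_s$, the process $W_{s,s+\cdot}$ has law $\mathsf P_{Z_s,q^s}$. Under $\mathsf Q$, given the past of the path $w$, its future increments have law $\mathsf Q_{p^s(w)}$.

We would like to apply (a) at time $s$, but $[q^s]$ is not bounded in terms of the observed path. We therefore remove most of the hidden part of $q^s$, by setting
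$$\tilde q=V_s^*\,p^s(W)+(\mathrm{Id}-V_s^*V_s)\,q^s_{\cdot\wedge\varepsilon'} .$$
Then $V_s\tilde q=p^s(W)$. By (5.5) with $\alpha<\vartheta<H$, we have $t^{1-\alpha}\dot q^s_t\to0$ as $t\to0$. So, for almost every sample point, we can choose $\varepsilon'>0$ such that $[\tilde q]\le[p^s(W)]+1$. Moreover,
$$p^s(W)-V_sq^s=(V_0-V_s)q_{s,s+\cdot}+\mathcal P_s(W-V_0q-V_sR).$$
This has derivative $O(t^{2\alpha-1})$, by (5.3) and by (5.5) with $\vartheta=2\alpha$. Hence so does $q^s-\tilde q$. Combining (a) and (b), we obtain the following statement.

(∗) Almost surely on $\{[p^s(W)]\le K\}$, every set of paths on an interval of length at most $\varepsilon(K+1)$ that is null for $\mathsf P_{Z_s,q^s}$ has $\mathsf Q_{p^s(W)}$-measure at most $1/2$.

Under $\mathsf Q$, the canonical filtration $(\mathcal B_t)$ is generated by the Brownian motion $\mathcal J(w-p)$, so its martingales are continuous. Let $D$ be the density process of $\mathsf P$ with respect to $\mathsf Q$, and let $\zeta>0$ be its first zero. For dyadic $t$, put $M^t_s=\mathsf Q(D_t=0\mid\mathcal B_s)$. The event $\{D_t=0\}$ is $\mathsf P$-null, so (∗) applies to its sections. We conclude that, $\mathsf Q$-almost surely,
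$$M^t_s\le\tfrac12\quad\text{on }\{D_s>0,\ [p^s(w)]\le K\},$$
for all integers $K$ and all dyadic $0<s<t$ with $t-s\le\varepsilon(K+1)$.

By (5.5), $\sup_s[p^s(w)]$ is $\mathsf Q$-almost surely finite. On $\{\zeta\le1\}$, choose $K$ above this supremum and a dyadic $t\in[\zeta,1]$ with $t-\zeta<\varepsilon(K+1)$. Letting $s\uparrow\zeta$ gives $M^t_\zeta\le1/2$. But a non-negative martingale stays at zero, so $M^t_\zeta=1$. Hence $\mathsf Q(\zeta\le1)=0$, and $\mathsf P\sim\mathsf Q$. ∎

## 6. Examples: A Hidden Rotation and the Fractional Bessel Process

Let $m=3$, let $\theta\in\mathbb R^3$, and let $O(\psi)$ be the rotation of the plane by the angle $\psi$. We observe only $U$, where
$$dU_t=O(\psi_t)\,d(B^1,B^2)^*_t,\qquad d\psi_t=\theta\cdot dB_t,\qquad U_0=0,\quad\psi_0=0 .$$
For Brownian noise, $U$ is a Brownian motion with bounded drift, so all values of $\theta$ give equivalent laws. For $1/4<H<1/2$, write $\bar\theta=(\theta_1,\theta_2)^*$. Then
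$$\Gamma=\mathrm{Id},\qquad\Theta^{abc}_t=O(\pi/2)^{ab}\,\big(O(\psi_t)\bar\theta\big)^c .$$

Suppose first that $\bar\theta\ne0$. By Lemma 3.2, one path of $U$ determines $O(\psi_t)\bar\theta$, and hence both $\bar\theta$ and the hidden angle. The quadratic bracket of this process has trace $|\bar\theta|^2|\theta|^2$, so $|\theta_3|$ is determined too.

If $\bar\theta=0$, Theorem 5.3 shows that $\mathrm{Law}(U)\sim\mathbb F_2$ for every $\theta_3$. So $\theta_3$ cannot be estimated consistently on $[0,1]$. For $\theta_3\ne0$, however, the pair $(U,B^3)$ has a non-zero cubic bracket, and its law is singular to $\mathbb F_3$. The conditional law of $U$ given the hidden noise $B^3$ is therefore almost surely singular to $\mathbb F_2$. The likelihood exists only after that noise has been integrated out.

For a second example, let $x\ne0$ and $mH>1$, so that $x+B$ almost surely avoids the origin. By Taylor's formula, $W=|x+B|-|x|$ is controlled by $B$, with
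$$V=\frac{(x+B)^*}{|x+B|},\qquad A=\frac{\mathrm{Id}-V^*V}{|x+B|}.$$
These satisfy (2.3). Thus the fractional Bessel process $|x+B|$ has a density with respect to a scalar fBm started at $|x|$, although the exact analogue of Lévy's argument fails for fractional Bessel processes [14]. The two laws are not equivalent, since the Bessel process stays positive.

## 7. The Likelihood Ratio under Partial Observation

We now consider the equation
$$dY_t=a(Y_t)\,dt+b(Y_t)\,d\mathbf B_t,\qquad Y_0=y_0\in\mathbb R^l,$$
and observe $\varphi(Y_t)\in\mathbb R^k$. The columns $b_j$ of $b$ act on functions as vector fields.

Let $\mathcal T$ be the smallest set of formal words that contains $1,\dots,k$ and is closed under forming pairs and triples. Starting from the components $\varphi_1,\dots,\varphi_k$, define
$$\varphi_{(u,v)}=\sum_jb_j\varphi_u\;b_j\varphi_v,\qquad\varphi_{(u,v,v')}=\sum_{i,j}b_ib_j\varphi_u\;b_j\varphi_v\;b_i\varphi_{v'} .$$
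Put $\varphi_u'=(b_j\varphi_u)_j\in\mathbb R^m$. Let $E_y\subset\mathbb R^m$ be the span of the vectors $\varphi'_u(y)$, $u\in\mathcal T$, and let $P(y)$ be the orthogonal projection onto $E_y$.

**Assumption 2.** The maps $b$ and $\varphi$ are real analytic, with $b$ and $\nabla\varphi$ in $C_b^\infty$. Moreover, $a=ba_0$ for some $a_0\in C_b^\infty$.

**Assumption 3.** There are a finite set $S\subset\mathcal T$ and $c>0$ such that, for all $y$,
$$G(y):=\sum_{u\in S}\varphi_u'(y)\varphi'_u(y)^*\ge cP(y).$$

We do not assume ellipticity. When $bb^*$ is uniformly positive, the drift condition holds for every $a\in C_b^\infty$. Assumption 3 is a uniform way of requiring that $\dim E_y$ be constant.

**Theorem 7.1.** *Let $1/4<H<1/2$. Consider two models $(a,b,\varphi,y_0)$ and $(\tilde a,\tilde b,\tilde\varphi,\tilde y_0)$ satisfying Assumption 2, with the same $k$ but possibly different state and noise dimensions.*

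*(i) If $\varphi_u(y_0)\ne\tilde\varphi_u(\tilde y_0)$ for some $u\in\mathcal T$, then the laws of $\varphi(Y)$ and $\tilde\varphi(\tilde Y)$ are mutually singular on every interval $[0,\varepsilon]$.*

*(ii) If all these numbers agree and both models satisfy Assumption 3, then the laws are equivalent on $[0,1]$.*

*(iii) If all these numbers agree, and $\dim E_y$ and $\dim\tilde E_y$ are constant near the respective initial points, then the total variation distance between the laws on $[0,\varepsilon]$ tends to zero with $\varepsilon$.*

By analyticity, the rank condition in (iii) holds for all initial points outside a closed Lebesgue null set. The grid values generate the Borel sets of path space, so martingale convergence gives the following answer to the question in the introduction.

**Corollary 7.2.** *Let $1/4<H<1/2$, and consider a family of models indexed by $\theta$, each satisfying Assumptions 2 and 3. Under $\theta_0$, the exact likelihood ratio of $\theta$ to $\theta_0$, for the observations of $\varphi(Y)$ on $\mathcal D(n)$, converges almost surely. The limit is finite and positive if all the numbers $\varphi_u(y_0)$ agree for $\theta$ and $\theta_0$. Otherwise, it is zero.*

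To prove the theorem, we extract from $B$ the part of the noise that drives the observation. Suppose that Assumptions 2 and 3 hold. Then $G$ has range $E_y$, and its non-zero eigenvalues are at least $c$. So $d=\dim E_y$ is constant, and both $P$ and the pseudo-inverse $G^+$ are analytic and in $C_b^\infty$. Define
$$b_i^\perp=\sum_j(\mathrm{Id}-P)_{ij}\,b_j,\qquad\Omega_i=-G^+\sum_{u\in S}\varphi'_u\,(b_i^\perp\varphi'_u)^*P .$$
We enlarge the state to $z=(y,V)$, with $V\in\mathbb R^{d\times m}$, and put
$$\sigma_i(y,V)=\Big(b_i(y),\ V\big([P,b_iP]-\Omega_i\big)\Big),\qquad\mathcal M=\{VV^*=\mathrm{Id},\ V^*V=P(y)\}.$$
We cut $\sigma$ off for large $|V|$, so that it is in $C_b^\infty$. The commutator $[P,b_iP]$ is the transport used in [7]. The term $\Omega_i$ compensates for the rotation of $E_y$ caused by hidden noise, as in the first example of section 6. It is analogous to the Bott connection of a foliation. Finally, put $F_u(z)=V\varphi'_u(y)\in\mathbb R^d$.

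**Lemma 7.3.** *The system $(\sigma,V,\mathcal M)$ satisfies the hypotheses of Theorem 5.3. Along a solution of $\dot z=\sigma(z)\dot x$ in $\mathcal M$, put $\dot w=V\dot x$ and $Q=\sum_{v\in S}F_vF_v^*$. Then, for every $u\in\mathcal T$,*
$$\frac d{dt}\varphi_u=F_u\cdot\dot w,\qquad\frac d{dt}F_u=Q^{-1}\sum_{v,v'\in S}\varphi_{(u,v,v')}\,F_vF_{v'}^*\,Q^{-1}\dot w.\tag{7.1}$$

*Proof.* The fields $b_i^\perp$ annihilate every $\varphi_u$, and in particular $\varphi_{(u,v)}=\varphi'_u\cdot\varphi'_v$. So $\varphi'_u\cdot b_i^\perp\varphi'_v$ is antisymmetric in $u$ and $v$. It follows that
$$\Omega_i\varphi'_v=P\,b_i^\perp\varphi'_v\quad\text{for all }v\in\mathcal T,$$
and that $\Omega_i=P\Omega_iP$ is antisymmetric.

Along a solution, $\dot V=V\Xi$ with $\Xi=[P,\dot P]-\sum_i\dot x^i\Omega_i$ antisymmetric, so $VV^*$ is constant. Since $P\dot PP=0$, we have $[P,\Xi]=\dot P$. Thus $P$ and $V^*V$ solve the same linear equation, and $\mathcal M$ is invariant.

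On $\mathcal M$ we have $V[P,b_iP]P=0$. Also $\sum_iV^c_i\Omega_i=0$, because $V(\mathrm{Id}-P)=0$. These two identities give (2.3).

The first equation in (7.1) follows from $\varphi'_u=V^*F_u$. For the second,
$$\sigma_iF_u=Vb_i\varphi'_u-Vb_i^\perp\varphi'_u=\sum_jP_{ij}Vb_j\varphi'_u .$$
Hence $\dot F_u=M_u\dot w$, where $M_u\dot w=\sum_j(V^*\dot w)_jVb_j\varphi'_u$. This matrix satisfies $F_v^*M_uF_{v'}=\varphi_{(u,v,v')}$. Since $Q=VGV^*$ is invertible, (7.1) follows. ∎

The equations (7.1) have the same form in every model. Suppose that the numbers $\varphi_u(y_0)$ agree for two models. Then the families $(\varphi'_u(y_0))$ and $(\tilde\varphi'_u(\tilde y_0))$ have the same Gram matrix. So $d=\tilde d$, and we can choose $V_0$ and $\tilde V_0$ such that $F_u=\tilde F_u$ at the initial points for all $u$. We also enlarge $S$ so that it serves for both models.

**Lemma 7.4.** *With these initial points, drive the two enlarged systems by piecewise analytic paths $x$ and $\tilde x$. If $V\dot x=\tilde V\dot{\tilde x}$, then $\varphi(y_t)=\tilde\varphi(\tilde y_t)$ for all $t$.*

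*Proof.* Consider a closed interval on which both drivers are analytic. Suppose that all the $\varphi_u$ and $F_u$ agree for the two systems at its left endpoint. By (7.1) and induction on the order, all their time derivatives agree there. These functions of time are analytic, so they agree on the whole interval. We then move to the next interval. ∎

*Proof of Theorem 7.1.* (i) Any finite collection of the processes $\varphi_u(Y)$ is controlled by $B$, with brackets $\varphi_{(u,v)}(Y)$ and $\varphi_{(u,v,v')}(Y)$. By Lemma 3.2 and induction on the word, $\varphi_u(y_0)$ is almost surely a Borel function of the observation on $[0,\varepsilon]$. This function does not depend on the model, which proves (i).

(ii) The process $Y$ solves the driftless equation driven by $\mathbf S(B+g)$, where $g=\int_0^\cdot a_0(Y)\,dt$. As $\mathcal Jg$ is adapted and has a bounded derivative, $B+g$ is an fBm under an equivalent measure. We may therefore assume that $a=\tilde a=0$. If $d=0$, both observations are the same constant, so suppose that $d\ge1$.

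For a geometric rough path $\mathbf w$ over $\mathbb R^d$, let $\bar z=(\bar y,\bar V)$ solve
$$d\bar z=\sigma(\bar z)\bar V^*\,d\mathbf w,\qquad\bar z_0=(y_0,V_0),$$
and put $\Psi(\mathbf w)=\varphi(\bar y)$. The map $\Psi$ is continuous. For piecewise analytic $w$, $\bar z$ is the first enlarged system driven by $\dot x=\bar V^*\dot w$, and $\bar V\dot x=\dot w$.

Now drive either enlarged system by a piecewise linear interpolation of its noise. By Lemma 7.4, its observation equals $\Psi$ applied to its own path $w$. Passing to the limit gives
$$\varphi(Y)=\Psi(\mathbf W),\qquad\tilde\varphi(\tilde Y)=\Psi(\tilde{\mathbf W}),\qquad\text{where }\ \mathbf W=\int V\,d\mathbf B,\quad\tilde{\mathbf W}=\int\tilde V\,d\tilde{\mathbf B}.\tag{7.2}$$
By Lemma 7.3 and Theorem 5.3, the laws of $W$ and $\tilde W$ are both equivalent to $\mathbb F_d$. By Lemma 3.3, $\mathbf W=\mathbf S(W)$ and $\tilde{\mathbf W}=\mathbf S(\tilde W)$. So both observation laws are equivalent to the image of $\mathbb F_d$ under $\Psi\circ\mathbf S$.

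(iii) Removing the drifts on $[0,\varepsilon]$ costs $O(\sqrt\varepsilon)$ in total variation. The inequality of Assumption 3 holds on a small closed ball around each initial point. We carry out the construction on that ball, multiplying $\sigma$ by a smooth function of $y$ that is supported inside the ball and equals one near its centre. This multiplies $A$ by a scalar, so (2.3) still holds.

Lemma 7.4 remains valid until one of the solutions leaves the region where the cut-off equals one. Hence (7.2) holds on $[0,\varepsilon]$ with probability tending to one. By Theorem 5.1, the laws of $W$ and $\tilde W$ on $[0,\varepsilon]$ both approach $\mathbb F_d$ in total variation. Applying $\Psi\circ\mathbf S$ as in (ii) proves (iii). ∎

Assumption 3 cannot be dropped from part (ii). Take $a=0$, $b=\mathrm{Id}$ on $\mathbb R^l$, $\varphi(y)=(1+|y|^2)^{1/2}$ and $|y_0|=1$. Every $\varphi_u$ is then a function of $|y|$ that does not depend on $l$. The observation reaches the value $1$ with positive probability if $l=1$, and almost surely never does if $lH>1$.

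## References

[1] P. R. Alonso-Martin, H. Boedihardjo and A. Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722, 2026.

[2] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[3] C. Cai, P. Chigansky and M. Kleptsyna. Mixed Gaussian processes: a filtering approach. *Ann. Probab.* 44, 2016.

[4] P. Cheridito. Mixed fractional Brownian motion. *Bernoulli* 7, 2001.

[5] L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122, 2002.

[6] L. Decreusefond and A. S. Üstünel. Stochastic analysis of the fractional Brownian motion. *Potential Anal.* 10, 1999.

[7] K. D. Elworthy, Y. Le Jan and X.-M. Li. *On the Geometry of Diffusion Operators and Stochastic Flows.* Lecture Notes in Math. 1720, Springer, 1999.

[8] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Second edition, Springer, 2003.

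[9] P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.

[10] M. Fujisaki, G. Kallianpur and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 1972.

[11] G. Gripenberg and I. Norros. On the prediction of fractional Brownian motion. *J. Appl. Probab.* 33, 1996.

[12] M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216, 2004.

[13] X. Han and A. Schied. A criterion for absolute continuity relative to the law of fractional Brownian motion. arXiv:2306.11824, 2023.

[14] Y. Hu and D. Nualart. Some processes associated with fractional Bessel processes. *J. Theoret. Probab.* 18, 2005.

[15] Y. Hu, D. Nualart and J. Song. Fractional martingales and characterization of the fractional Brownian motion. *Ann. Probab.* 37, 2009.

[16] J.-M. Leahy and T. Nilssen. Scaled quadratic variation for controlled rough paths and parameter estimation of fractional diffusions. arXiv:2401.09299, 2024.

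[17] Y. Liu and S. Tindel. Discrete rough paths and limit theorems. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 2020.

[18] T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14, 1998.

[19] Y. Mishura and E. Valkeila. An extension of the Lévy characterization to fractional Brownian motion. *Ann. Probab.* 39, 2011.

[20] T. Morrish, T. Papamarkou, A. Papavasiliou and Y. Zhao. The inverse problem for single trajectories of rough differential equations. arXiv:2201.10300.

[21] A. Papavasiliou and K. B. Taylor. Approximate likelihood construction for rough differential equations. arXiv preprint, December 2016.

[22] F. Russo and P. Vallois. Elements of stochastic calculus via regularization. *Séminaire de Probabilités XL*, Springer, 2007.

[23] H. J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10, 1977.

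[24] H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* 117, 2007.
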